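# Kernel-Based Distributed Q-Learning: A Short, Self-Contained Generalization Analysis for Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic treatment regimes can be learned from large collections of patient records by running distributed kernel ridge regression at every stage of Q-learning. The main theorem of Wang, Wang and Lin (2023) states that, with $n$ records, this method has generalization error of order $n^{-r/(2r+s)}$, where $r$ measures regularity and $s$ measures capacity. We prove this theorem with two lemmas and one proposition, without quoting any concentration inequality. The main step is a deterministic bound on the error that each stage inherits from the next. The argument covers the single-machine and distributed algorithms together. It also permits roughly the square of the original number of machines, and it makes the constant exponential in the horizon instead of in its square.

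**Key words:** Q-learning, dynamic treatment regimes, distributed learning, kernel ridge regression, generalization error

## 1. Introduction

Treating a chronic disease involves a series of decisions, each informed by what has happened to the patient so far. A dynamic treatment regime (DTR) specifies a rule for each decision. Q-learning estimates these rules from past records by solving one regression problem per stage, beginning with the last.

Wang, Wang and Lin (2023), hereafter WWL, solve the regressions by kernel ridge regression (KRR) or by its divide-and-conquer version (DKRR). Their main result is that dividing the data does not slow the rate of convergence. Three features make this harder to prove than its counterpart in regression.

- **Data reuse:** The responses at one stage involve the estimate from the next stage, which was fitted to the same patients. They are therefore dependent.
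- **Limited regularity:** Only the optimal Q-functions are assumed to be regular. No regularity is assumed for the Bellman update of an estimated Q-function.
- **Small subsets:** The regularization parameter is tuned to the full sample. The local estimators are too noisy, and the proof must capture the benefit of averaging them.

### 1.1. Mathematical formulation of Q-learning for DTRs

At stage $t\in\{1,\dots,T\}$, a patient has status $s_t\in\mathcal S_t$ and receives treatment $a_t\in\mathcal A_t$. Write $z_t=(s_{1:t},a_{1:t-1})$ for the history and $x_t=(z_t,a_t)\in\mathcal X_t$ for the regression input. Capital letters denote the corresponding random variables. The next status is drawn from a transition law given $x_t$, and the reward is $R_t=R_t(z_{t+1})$.

In the records, treatment $a$ is chosen with probability $p_t(a|z_t)$. Let $P$ be the resulting law of a trajectory, let $P_t$ be the law of $X_t$, and put $\mathcal L_t^2=L^2(P_t)$.

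A DTR $\pi$ chooses $a_t=\pi_t(z_t)$ and has value $V_{\pi,1}(s_1)=E_\pi[\sum_tR_t\mid S_1=s_1]$. Starting from $V^*_{T+1}=0$, the optimal Q-functions and values satisfy

$$
Y_t^*=R_t+V_{t+1}^*(Z_{t+1}),\qquad Q_t^*(x)=E[Y_t^*\mid X_t=x],\qquad V_t^*(z)=\max_aQ_t^*(z,a). \tag{1}
$$

The generalization error of a learned regime $\pi$ is $E[V_1^*(S_1)-V_{\pi,1}(S_1)]$, where the expectation covers both the training data and a new patient.

### 1.2. Problem setting

We keep the algorithm and assumptions of WWL. Much of their proof is devoted to concentration bounds for the estimated responses, and to the sup-norm bounds that these require. The work is done once for KRR and again for DKRR. This suggests two problems.

**Problem 1.** Can the error inherited from the next stage be controlled without independence or boundedness of the estimated responses?

**Problem 2.** Can one elementary argument cover both algorithms?

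### 1.3. Our contributions

- **A deterministic step between stages.** In the empirical norm, ridge regression does not amplify a perturbation of its responses, however that perturbation arose. We bound the perturbation by an empirical norm that averages over all treatments at each observed history. The same concentration lemma controls this norm and the ordinary one. This solves Problem 1.
- **One proof for both algorithms.** Averaging needs to reduce only the noise in the ideal responses $Y_t^*$. This noise is independent across patients, so a variance calculation suffices. This solves Problem 2.
- **A stronger conclusion.** The proof gives explicit constants, a wider range for the number of machines, and a smaller dependence on $T$.

Section 2 discusses earlier work. Section 3 recalls the algorithm, Section 4 states the results, and Section 5 concludes. The appendix contains the complete proof.

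## 2. Related Work and Comparisons

For a single regression, the optimal rates for KRR are due to Caponnetto and De Vito (2007). Comparing regularized empirical and population norms is a standard technique; see Hsu et al. (2014). Zhang et al. (2015) analyzed DKRR by separating bias from variance. Lin and Cevher (2020) obtained optimal rates with up to $n^\beta$ machines for any $\beta<(2r+s-1)/(2r+s)$. Our treatment of bias and noise follows this line of work.

For several stages, the passage from Q-function error to loss of value is due to Murphy (2005); see also Goldberg and Kosorok (2012). We reprove it as Lemma 2. Zhang et al. (2018) analyzed truncated KRR for DTRs through oracle inequalities that allow errors in the responses. Wang, Foster and Kakade (2020) tracked error propagation through covariance matrices of next-stage features. Their argument is close in spirit to ours, but concerns linear evaluation of a fixed policy with fresh data at each stage. The contraction property of ridge regression is classical, and Zanette et al. (2020), among others, used it to control misspecification in reinforcement learning. More recently, Yi et al. (2025) used the same three-part error decomposition as WWL for linear spectral methods. Lin et al. (2026) handled data reuse in a discounted problem through uniform bounds over a class of responses.

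Our Lemma 1 is a known type of covariance inequality (Rudelson 1999, Oliveira 2010, Minsker 2017), and we claim no novelty for it. We prove it by the classical trace moment method. The special role of first and last occurrences in that proof parallels the use of creation and annihilation operators for noncommutative Khintchine inequalities (Buchholz 2001, Bandeira et al. 2026).

The closest work is WWL itself, and we know of no other proof of their theorems. All our references are to their arXiv text. We retain their split into approximation, sample and multi-stage errors, and their device of bounding a maximum over treatments by a weighted sum. They use that device after taking conditional expectations, whereas we use it on the sample. This removes the conditional means of the estimated responses, the associated fluctuation terms, and both sup-norm recursions.

The change also settles a point left open in their proof. Their Lemmas 12 and 13 apply inequalities for independent samples to quantities built from the next-stage estimate, although that estimate depends on the same sample. No such step occurs here.

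The table summarizes the comparison. Here $m$ is the number of machines, $\lambda=n^{-1/(2r+s)}$, and $1/\mu$ is a lower bound on the treatment probabilities.

| | WWL | This paper |
|---|---|---|
| Auxiliary statements | 14 lemmas, 6 propositions | 2 lemmas, 1 proposition |
| Concentration results quoted | 4 | 0 |
| Number of machines | $m(\log m+1)\le\sqrt{n\lambda}/\log n$ | up to order $n\lambda/\log n$ |
| Dependence on the horizon | exponential in $T^2$ | $(3\mu)^{T/2}$ |

## 3. Kernel-Based Distributed Q-Learning for DTRs

The data consist of $n$ independent trajectories with law $P$. For the $i$-th trajectory, write $z_{i,t}$, $x_{i,t}$, $r_{i,t}$ and $y_{i,t}^*$ for the values of $Z_t$, $X_t$, $R_t$ and $Y_t^*$. Let $K_t$ be a Mercer kernel on $\mathcal X_t$, with reproducing kernel Hilbert space $(\mathcal H_{K,t},\|\cdot\|_{K,t})$. Given $\lambda>0$, the algorithm DKRR-DTR of WWL has four steps.

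- *Division:* Independently of the data, split $\{1,\dots,n\}$ into sets $D_1,\dots,D_m$ of size $k=n/m$.
- *Local processing:* Form the responses $\overline y_{i,t}=r_{i,t}+\max_a\overline Q_{t+1}(z_{i,t+1},a)$, with $\overline y_{i,T}=r_{i,T}$. Machine $j$ computes
$$
Q_{j,t}=\arg\min_{f\in\mathcal H_{K,t}}\ \frac1k\sum_{i\in D_j}\big(\overline y_{i,t}-f(x_{i,t})\big)^2+\lambda\|f\|_{K,t}^2. \tag{2}
$$
- *Synthesis:* Set $\overline Q_t=\frac1m\sum_jQ_{j,t}$.
- *Iteration and decision-making:* Perform the previous two steps for $t=T,\dots,1$, and return $\overline\pi_t(z)\in\arg\max_a\overline Q_t(z,a)$.

The single-machine algorithm KRR-DTR is the case $m=1$.

## 4. Theoretical Behaviors

We use the four assumptions of WWL, each imposed for every $t$. The first two concern the data.

**Assumption 1.** The set $\mathcal S_t$ is compact, $\mathcal A_t$ is finite, and $|R_t|\le M$ for some $M\ge1$.

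**Assumption 2.** For some $\mu\ge1$, we have $p_t(a|z)\ge1/\mu$ for all $z$ and $a$.

Assumption 1 gives $|Y_t^*|\le(T-t+1)M$. It also ensures that $\kappa^2:=\max\{1,\sup_{t,x}K_t(x,x)\}$ is finite and that $\mathcal H_{K,t}$ is separable. Assumption 2 gives, for every function $f$,

$$
\max_af(z,a)^2\le\mu\sum_ap_t(a|z)f(z,a)^2. \tag{3}
$$

The other two assumptions involve the integral operator $L_tf=\int f(x)K_t(x,\cdot)\,dP_t(x)$, which acts on both $\mathcal L_t^2$ and $\mathcal H_{K,t}$.

**Assumption 3.** We have $Q_t^*=L_t^rh_t$ for some $h_t\in\mathcal L_t^2$. Write $H=\max_t\|h_t\|_{\mathcal L_t^2}$.

**Assumption 4.** For some $C_0\ge1$ and all $\lambda>0$, we have $\mathcal N_t(\lambda):=\operatorname{Tr}\big((L_t+\lambda I)^{-1}L_t\big)\le C_0\lambda^{-s}$.

Our first theorem holds for any number of machines.

**Theorem 1.** *Let Assumptions 1–4 hold with $\frac12\le r\le1$ and $0<s\le1$, and let $\lambda=n^{-1/(2r+s)}$. Then*

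$$
E[V_1^*(S_1)-V_{\overline\pi,1}(S_1)]\le33\big(H+M\sqrt{C_0}\big)(3\mu)^{T/2}n^{-\frac r{2r+s}}+12M\kappa^2T^2n^2\exp\Big(-\frac{n\lambda}{30\kappa^2m}\Big). \tag{4}
$$

Only the second term depends on $m$, and it is negligible unless the subsets are small.

**Theorem 2.** *In the setting of Theorem 1, suppose that*

$$
m\le\sqrt{n\lambda}\qquad\text{or}\qquad 75\kappa^2m\log n\le n\lambda. \tag{5}
$$

*Then, for a constant $C$ depending only on $M,C_0,\kappa,r,s$ and $H$,*

$$
E[V_1^*(S_1)-V_{\overline\pi,1}(S_1)]\le C(3\mu)^{T/2}n^{-\frac r{2r+s}}. \tag{6}
$$

Theorem 2 contains both theorems of WWL. Their Theorem 1 concerns $m=1$, which satisfies (5) because $n\lambda\ge1$. Their Theorem 2 assumes

$$
m(\log m+1)\le\frac{n^{\frac{2r+s-1}{4r+2s}}}{\log n}=\frac{\sqrt{n\lambda}}{\log n}.
$$

This also implies (5), since $(\log m+1)\log n>1$ whenever $n\ge m\ge2$. In both cases their bound is $n^{-r/(2r+s)}$ times

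$$
C'(2\mu\hat C)^T\,T\sum_{t=1}^T2^{-t}\sum_{\ell=t}^T\prod_{j=\ell}^{T-1}\Big((T-j+2)(2\mu^{1/2})^{j-\ell}+1\Big),
$$

where $C'$ and $\hat C$ may depend on the same parameters as $C$. This expression is at least $\frac12C'(2\mu\hat C)^T$. Since $\sqrt{3\mu}\le2\mu$, their bound follows from (6) with $\hat C=1$ and $C'=2C$.

## 5. Conclusion

The rate for kernel-based distributed Q-learning follows from one comparison between empirical and population norms. When that comparison holds, each stage contributes the usual bias and noise of a regression, and multiplies the error of the next stage by at most $\sqrt{3\mu}$. This multiplication bound is deterministic, so reusing the same patients at every stage requires no further argument.

## Appendix. Proofs

### A.1. Operator representations and differences

We condition on the partition throughout. Write $K_x=K_t(x,\cdot)$, and let $u\otimes u$ denote the operator $f\mapsto\langle f,u\rangle u$. Inner products at stage $t$ are taken in $\mathcal H_{K,t}$.

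Since $r\ge\frac12$, Assumption 3 takes the usual form

$$
Q_t^*=L_t^{r-1/2}g_t,\qquad g_t\in\mathcal H_{K,t},\qquad\|g_t\|_{K,t}\le H. \tag{7}
$$

Indeed, if $WL_t^{1/2}$ is the polar decomposition of the inclusion $\mathcal H_{K,t}\to\mathcal L_t^2$, take $g_t=W^*h_t$. By Assumption 2, equality in $\mathcal L^2_t$ implies equality at every treatment for almost every history. We may therefore regard $Q_t^*$ as an element of $\mathcal H_{K,t}$.

Put $\Lambda_t=L_t+\lambda I$. We measure errors in the norm

$$
\|f\|_t^2:=\|f\|_{\mathcal L_t^2}^2+\lambda\|f\|_{K,t}^2=\|\Lambda_t^{1/2}f\|_{K,t}^2 .
$$

The normalized features $\phi_t(x)=\Lambda_t^{-1/2}K_x$ satisfy

$$
\|\phi_t(x)\|_{K,t}^2\le\frac{\kappa^2}\lambda,\qquad E[\phi_t(X_t)\otimes\phi_t(X_t)]=\Lambda_t^{-1}L_t\preceq I,\qquad E\|\phi_t(X_t)\|_{K,t}^2=\mathcal N_t(\lambda). \tag{8}
$$

Define one empirical seminorm for each machine $j=1,\dots,m$, and one that averages over all treatments:

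$$
\|f\|_{j,t}^2=\frac1k\sum_{i\in D_j}f(x_{i,t})^2,\qquad\|f\|_{0,t}^2=\frac1n\sum_{i=1}^n\sum_ap_t(a|z_{i,t})f(z_{i,t},a)^2 .
$$

Let $G_t$ be the event that

$$
\Big|\|f\|_{j,t}^2-\|f\|_{\mathcal L_t^2}^2\Big|\le\tfrac12\|f\|_t^2\qquad\text{for all }f\in\mathcal H_{K,t}\text{ and }j=0,\dots,m, \tag{9}
$$

and let $G=\bigcap_tG_t$. The event $G_t$ depends only on the inputs $x_{1,t},\dots,x_{n,t}$.

### A.2. Error decomposition for DKRR-DTR

**Proposition 1.** *In the setting of Theorem 1, let $\mathcal E_t=E[1_G\|\overline Q_t-Q_t^*\|_t]$ and $\mathcal E_{T+1}=0$. Then, for $1\le t\le T$,*

$$
\mathcal E_t\le2H\lambda^r+2(T-t+1)M\sqrt{C_0}\,\lambda^r+\sqrt{3\mu}\;\mathcal E_{t+1}.
$$

**Proof.** Fix $t$ and abbreviate $x_i=x_{i,t}$. Set

$$
\varepsilon_i=y_{i,t}^*-Q_t^*(x_i),\qquad\delta_i=\overline y_{i,t}-y_{i,t}^*,\qquad B_j=\frac1k\sum_{i\in D_j}K_{x_i}\otimes K_{x_i}+\lambda I .
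$$

The normal equation of (2) is $B_jQ_{j,t}=\frac1k\sum_{i\in D_j}\overline y_{i,t}K_{x_i}$. Subtracting $B_jQ_t^*$, applying $B_j^{-1}$ and averaging over $j$ gives

$$
\overline Q_t-Q_t^*=-\frac\lambda m\sum_jB_j^{-1}Q_t^*+\eta+\frac1m\sum_jf_j, \tag{10}
$$

where

$$
\eta=\frac1n\sum_j\sum_{i\in D_j}\varepsilon_iB_j^{-1}K_{x_i},\qquad f_j=\frac1k\sum_{i\in D_j}\delta_iB_j^{-1}K_{x_i}.
$$

On $G_t$, for all $f,g\in\mathcal H_{K,t}$,

$$
\tfrac12\|f\|_t^2\le\|f\|_{j,t}^2+\lambda\|f\|_{K,t}^2=\langle f,B_jf\rangle,\qquad\|B_j^{-1}g\|_t\le2\|\Lambda_t^{-1/2}g\|_{K,t}. \tag{11}
$$

The first inequality comes from (9). The second follows by taking $f=B_j^{-1}g$ and using $\langle f,g\rangle\le\|f\|_t\|\Lambda_t^{-1/2}g\|_{K,t}$. We now bound the three terms of (10).

*Approximation error.* For $\sigma\ge0$, we have $\sigma^{r-1/2}(\sigma+\lambda)^{-1/2}\le(\sigma+\lambda)^{r-1}\le\lambda^{r-1}$. Hence (7) and (11) give, on $G_t$,

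$$
\lambda\|B_j^{-1}Q_t^*\|_t\le2\lambda\|\Lambda_t^{-1/2}L_t^{r-1/2}g_t\|_{K,t}\le2H\lambda^r .
$$

*Sample error.* Conditioning on $x_1,\dots,x_n$ fixes $1_{G_t}$ and every $B_j$. By (1), the $\varepsilon_i$ are then independent and centered, with variance at most $(T-t+1)^2M^2$. The cross terms in $\|\eta\|_t^2$ therefore have conditional mean zero. By (11) and (8),

$$
E\big[1_{G_t}\|\eta\|_t^2\big]\le4(T-t+1)^2M^2\,\frac{\mathcal N_t(\lambda)}n\le4(T-t+1)^2M^2C_0\lambda^{2r},
$$

where we used Assumption 4 and $1/n=\lambda^{2r+s}$. Since $G\subseteq G_t$, it follows that $E[1_G\|\eta\|_t]\le2(T-t+1)M\sqrt{C_0}\,\lambda^r$.

*Multi-stage error.* This term vanishes for $t=T$, so let $t<T$ and work on $G$. Whatever the values of the $\delta_i$, the Cauchy–Schwarz inequality gives

$$
\langle f_j,B_jf_j\rangle=\frac1k\sum_{i\in D_j}\delta_if_j(x_i)\le\Big(\frac1k\sum_{i\in D_j}\delta_i^2\Big)^{1/2}\langle f_j,B_jf_j\rangle^{1/2}.
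$$

Thus $\|f_j\|_t^2\le\frac2k\sum_{i\in D_j}\delta_i^2$ by (11). Put $\Delta=\overline Q_{t+1}-Q_{t+1}^*\in\mathcal H_{K,t+1}$. As $\delta_i$ is a difference of two maxima, $|\delta_i|\le\max_a|\Delta(z_{i,t+1},a)|$. Using in turn convexity, (3), and (9) at stage $t+1$, we obtain

$$
\Big\|\frac1m\sum_jf_j\Big\|_t^2\le\frac2n\sum_{i=1}^n\delta_i^2\le2\mu\|\Delta\|_{0,t+1}^2\le3\mu\|\Delta\|_{t+1}^2 .
$$

The last step is valid for the data-dependent function $\Delta$ because (9) holds for all functions simultaneously.

The triangle inequality in (10) completes the proof. $\Box$

### A.3. Bounds of operator differences

**Lemma 1.** *Let $U_1,\dots,U_k$ be independent, identically distributed positive operators on a separable Hilbert space. Suppose that $\operatorname{Tr}U_i\le b$ for some $b\ge1$, and that $\Sigma:=EU_i\preceq I$. Then*

$$
\Pr\Big[\Big\|\frac1k\sum_iU_i-\Sigma\Big\|>\frac12\Big]\le3b\,e^{-k/(30b)}.
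$$

**Proof.** Let $q=\lfloor k/(30b)\rfloor$. We may assume $q\ge1$, since otherwise the bound exceeds one. The centered operators $\xi_i=U_i-\Sigma$ satisfy $\|\xi_i\|\le b$ and $E\xi_i^2\preceq EU_i^2\preceq b\Sigma$. Hence, for a fixed vector $u$ and any random vector $v$,

$$
E\|\xi_iu\|^2\le b\langle u,\Sigma u\rangle,\qquad\langle u,E[\xi_iv]\rangle^2\le b\langle u,\Sigma u\rangle\,E\|v\|^2. \tag{12}
$$

The second bound follows from the first by Cauchy–Schwarz. Since $\Sigma\preceq I$, it implies $\|E[\xi_iv]\|^2\le bE\|v\|^2$.

Expand $E\langle u,(\sum_i\xi_i)^{2q}u\rangle$ into terms $E\langle u,\xi_{i_{2q}}\cdots\xi_{i_1}u\rangle$. A term vanishes if some index occurs exactly once. Any other term has $d\le q$ distinct indices, and we claim that

$$
\big|E\langle u,\xi_{i_{2q}}\cdots\xi_{i_1}u\rangle\big|\le b^{2q-d}\langle u,\Sigma u\rangle. \tag{13}
$$

To see this, apply the factors to $u$ one at a time, and integrate out each $\xi_i$ immediately after its last occurrence. This is allowed because the remaining factors are independent of $\xi_i$. Track the quantity $(E\|v\|^2)^{1/2}$ for the current vector $v$, using (12) conditionally on the other variables.

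- A first occurrence of $\xi_i$ multiplies it by at most $\sqrt b$, because $v$ is then independent of $\xi_i$.
- A last occurrence, together with the integration, multiplies it by at most $\sqrt b$.
- Each of the other $2q-2d$ factors multiplies it by at most $b$.

The product of these bounds is $b^{2q-d}$. In the first step, and in the final step paired with $u$, (12) also supplies a factor $\langle u,\Sigma u\rangle^{1/2}$. This proves (13).

At most $\binom kd d^{2q}\le k^dq^{2q}/d!$ terms have $d$ distinct indices. Sum (13) over the terms and over $u$ in an orthonormal basis. Since $\operatorname{Tr}\Sigma\le b$ and $k\ge qb$,

$$
E\Big\|\sum_i\xi_i\Big\|^{2q}\le E\operatorname{Tr}\Big(\sum_i\xi_i\Big)^{2q}\le b(qb)^{2q}\sum_{d=1}^q\Big(\frac k{qb}\Big)^d\frac{q^d}{d!}\le b\,(eqbk)^q .
$$

By Markov's inequality and $4e^2<30$, the probability in question is at most

$$
b\,(4eqb/k)^q\le be^{-q}\le3b\,e^{-k/(30b)}.\qquad\Box
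$$

We apply the lemma with $b=\kappa^2/\lambda$ to each of the families

$$
U_i=\phi_t(x_{i,t})\otimes\phi_t(x_{i,t})\quad(i\in D_j),\qquad U_i=\sum_ap_t(a|z_{i,t})\,\phi_t(z_{i,t},a)\otimes\phi_t(z_{i,t},a)\quad(1\le i\le n).
$$

Each family has at least $k$ members and mean $\Sigma=\Lambda_t^{-1}L_t$, and (8) verifies the hypotheses. At $u=\Lambda_t^{1/2}f$, the quadratic forms of the two averages are $\|f\|_{j,t}^2$ and $\|f\|_{0,t}^2$. Moreover, $\langle u,\Sigma u\rangle=\|f\|_{\mathcal L_t^2}^2$ and $\|u\|_{K,t}=\|f\|_t$. Thus (9) holds whenever all these averages are within $\frac12$ of $\Sigma$. A union bound, with $m+1\le2n$ and $1/\lambda\le n$, gives

$$
\Pr[G^c]\le3T(m+1)\,b\,e^{-k/(30b)}\le6\kappa^2Tn^2\exp\Big(-\frac{n\lambda}{30\kappa^2m}\Big). \tag{14}
$$

### A.4. Deriving generalization errors

**Lemma 2** (Murphy 2005)**.** *Under Assumptions 1 and 2, let $Q_t\in\mathcal L_t^2$ be fixed functions and let $\pi_t(z)\in\arg\max_aQ_t(z,a)$. Then*

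$$
E[V_1^*(S_1)-V_{\pi,1}(S_1)]\le2\sum_{t=1}^T\mu^{t/2}\|Q_t-Q_t^*\|_{\mathcal L_t^2}.
$$

**Proof.** By (1), $E_\pi R_t=E_\pi[Q_t^*(X_t)-V_{t+1}^*(Z_{t+1})]$. Summing over $t$ and using that $\pi_t$ maximizes $Q_t$, we get

$$
E[V_1^*(S_1)-V_{\pi,1}(S_1)]=\sum_tE_\pi[V_t^*(Z_t)-Q_t^*(X_t)]\le2\sum_tE_\pi\max_a|(Q_t-Q_t^*)(Z_t,a)|.
$$

The law of $Z_t$ under $\pi$ has density $\prod_{\ell<t}1_{a_\ell=\pi_\ell(z_\ell)}/p_\ell(a_\ell|z_\ell)\le\mu^{t-1}$ with respect to its law under $P$. By Jensen's inequality and (3), the $t$-th expectation on the right is at most $\big(\mu^{t-1}\cdot\mu\|Q_t-Q_t^*\|_{\mathcal L_t^2}^2\big)^{1/2}$. $\Box$

**Proof of Theorem 1.** Put $c=H+M\sqrt{C_0}$. Iterating Proposition 1 and using $\sum_{l\ge0}(l+1)3^{-l/2}<6$ gives

$$
\mathcal E_t\le2c\lambda^r\sum_{\ell=t}^T(T-\ell+1)(3\mu)^{(\ell-t)/2}\le12c\,(3\mu)^{(T-t)/2}\lambda^r .
$$

For each data set in $G$, apply Lemma 2 to $\overline Q_1,\dots,\overline Q_T$ and use $\|\cdot\|_{\mathcal L_t^2}\le\|\cdot\|_t$. Outside $G$, the loss of value is at most $2TM$. Therefore

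$$
\begin{aligned}
E[V_1^*(S_1)-V_{\overline\pi,1}(S_1)]&\le2\sum_{t=1}^T\mu^{t/2}\mathcal E_t+2TM\Pr[G^c]\\
&\le24c\,(3\mu)^{T/2}\lambda^r\sum_{t\ge1}3^{-t/2}+2TM\Pr[G^c].
\end{aligned}
$$

Since $24/(\sqrt3-1)<33$ and $\lambda^r=n^{-r/(2r+s)}$, the bound (14) yields (4). $\Box$

**Proof of Theorem 2.** We have $T^2\le2\cdot3^{T/2}$ and $n^{-1/2}\le n^{-r/(2r+s)}$. By (4), it suffices to bound

$$
n^{5/2}\exp\Big(-\frac{n\lambda}{30\kappa^2m}\Big)
$$

in terms of $\kappa$, $r$ and $s$. Under the second condition in (5), this quantity is at most one. Under the first, it is at most $\sup_{x\ge1}x^{5/2}\exp(-x^\theta/(30\kappa^2))$, where $\theta=\frac{2r+s-1}{4r+2s}$. The supremum is finite because $\theta>0$. $\Box$
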